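# ADAPTIVE VERSUS FIXED CLIENT SAMPLING FOR GAUSSIAN AGGREGATION UNDER PERSONALIZED LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Client sampling schemes for federated learning with personalized local differential privacy usually optimize one distribution and then draw clients from it. We ask how many client contacts a server can save by choosing each client after seeing the earlier replies. We study one weighted aggregation of $d$-dimensional updates, with Gaussian noise, a lifetime privacy budget for each client, and any compact symmetric convex model of data heterogeneity. Let $P$ be the total signal-to-noise ratio of the $T$ least noisy clients, and let $k=\lceil\min\{d,P\}\rceil$. We prove that $(T+P)e^{O(k)}$ independent draws from one fixed distribution match any $T$ adaptive contacts, up to a factor $O(\sqrt{\ln 2k})$ in the error. Two examples with equal budgets show that neither factor in this count can be removed. For large $k$, fixed sampling can need $T\exp(\Omega(k/\ln^7k))$ contacts, even when each client's whole update is protected. For fixed $d$ and sufficiently large $T$, it can need $\Omega(P)$ contacts.

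## 1. INTRODUCTION AND RELATED WORK

In Federated Learning (FL), a server contacts a few clients and aggregates their updates. Under Personalized Local Differential Privacy (PLDP), each client perturbs its update according to its own budget. The choice of clients then affects both the sampling error and the privacy noise.

Chen et al. [1], building on [2], estimate gradient norms in a short pre-training stage. They then minimize a convergence bound over a distribution $\mathbf q$ and sample from $\mathbf q$ with replacement. Related optimized distributions appear in [3, 4]. This leaves open how much could be gained by making full use of the replies when choosing clients. The question is delicate because budgets are finite. A server cannot make up for a poor choice by querying a useful client repeatedly.

For exact measurements, adaptivity on convex classes is studied in information-based complexity. Heinrich [5] found a gap of order $T^{1/4}$ in the error of mean computation, up to logarithms, and [6, 7] treat arbitrary linear measurements. With repeatable random observations, polynomial gains are known for block-sparse mean estimation [8] and linear bandits [9]. Exponential separations for interactive local privacy [10] let the server choose the clients' randomizers. In our setting the randomizers are fixed and only the choice of clients adapts. To our knowledge, no general bound was known for this setting. Our contributions are the following.

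- **A Limit on Adaptive Sampling:** For Gaussian aggregation over any compact symmetric convex model, $(T+P)e^{O(k)}$ independent draws match $T$ adaptive contacts up to a factor $O(\sqrt{\ln2k})$ in the error (Theorem 1). The bound does not depend on the number of clients.
- **An Exponential Saving:** On a suitable model, two stages of sampling save a factor exponential in $k$, for any constant loss of accuracy and all sufficiently large $k$ (Theorem 2).
- **A Sharp Dependence on the Budget:** Suppose $d$ is fixed, all clients have signal-to-noise ratio $\rho\ge1$, and $T\ge20\rho^5$. Then the largest possible saving, at constant-factor accuracy, is $\Theta(\rho)$ (Theorem 3 and Corollary 1).

Several ingredients have precedents. Running an adaptive method on the zero input is a classical device for symmetric convex classes (see [7]). Our aggregator is a polyhedral estimate in the sense of Juditsky and Nemirovski [11], and for $d=1$ its analysis is close to Donoho's [12]. Inequality (5) is the information bound of Russo and Zou [13]. Theorem 2 uses the fact that a norm is cheaper to estimate than a vector, as does [9]. Theorem 3 adapts the pilot-and-allocate method of [5].

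## 2. PRELIMINARIES AND MODEL

### 2.1. Overview

Client $i\in\{1,\dots,N\}$ has a weight $p_i$ and an update $x_i\in\mathbb R^d$. The update is the mean of $n_i$ vectors of Euclidean norm at most $\mathcal C$. The server wants
$$S(x)=\sum\nolimits_i p_ix_i .$$
This is the aggregation step of an FL round. For the losses $F_i(\mathbf w)=\frac12\|\mathbf w-x_i\|^2$ it is the whole training problem, since the global gradient is $\mathbf w-S(x)$.

When contacted, client $i$ returns
$$y_i=x_i+\sigma_i\xi_i ,\qquad \xi_i\sim\mathcal N(0,I_d),\quad \sigma_i>0. \tag{1}$$
The $\xi_i$ are independent and drawn once, so further contacts cost no privacy. The *signal-to-noise ratio* of client $i$ is $\rho_i=\mathcal C^2/\sigma_i^2$. For $\epsilon_i<1$, the usual Gaussian calibration [14] gives $(\epsilon_i,\delta)$-PLDP with
$$\rho_i=\frac{n_i^2\epsilon_i^2}{8\ln(1.25/\delta)} .$$
Taking $n_i=1$ protects the whole update and gives $\rho_i\le1$. Our results depend on the calibration only through $\rho_i$.

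Model (1) also covers a client that answers several contacts with fresh noise of variances $v_1,v_2,\dots$, where $\sum_t1/v_t\le\sigma_i^{-2}$. Such replies are rescaled increments of a Brownian motion with drift $x_i$ on $[0,\sigma_i^{-2}]$. Given the endpoint, the law of the path does not involve $x_i$. A server holding $y_i$ can therefore simulate them.

### 2.2. Problem Formulation

**Assumption 1.** *The profile $x=(x_1,\dots,x_N)$ lies in a known compact convex set $\mathcal K=-\mathcal K$, on which $\|x_i\|\le\mathcal C$ for all $i$.*

Examples include the individual bounds $\|x_i\|\le G_i$ used in [1], an average bound $\sum_ip_i\|x_i\|\le G$, bounded dissimilarity, and smoothness over a client graph. Privacy does not rely on this assumption.

**Definition 1.** *An **adaptive** server chooses each client using its random coins and all earlier replies. A **fixed** server draws its set of clients, from any distribution, before seeing a reply. Either may aggregate by any measurable rule. A server **has error $\alpha$** if its output satisfies $\Pr(\|\hat S-S(x)\|\le\alpha)\ge3/4$ for every $x\in\mathcal K$.*

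For a limit of $T$ contacts, put
$$P=\max_{|Q|\le T}\sum_{i\in Q}\rho_i,\qquad k=\lceil\min\{d,P\}\rceil .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3. THEORETICAL ANALYSIS

In this section we convert an adaptive server into a fixed one. Take a server with at most $T$ contacts and error $\alpha>0$. We may assume that it makes at least one contact. Let $\pi_i$ be the probability that it contacts client $i$ when $x=0$, that is, when all replies are pure noise. Define
$$L=16e^{2k},\qquad \omega_i=\min\{1,L\pi_i\},\qquad (Dx)_i=\frac{\sqrt{\omega_i}}{\sigma_i}x_i,\qquad |x|=\|Dx\| .$$

### 3.1. Information Analysis

Let $W(r)=\{S(x):x\in\mathcal K,\ |x|\le r\}$. By convexity, $W(tr)\subseteq tW(r)$ for $t\ge1$. A *packing* is a set whose pairwise distances exceed $2\alpha$. The balls of radius $2\alpha$ around a maximal packing of a set cover that set.

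**Lemma 1 (Replay on Pure Noise).**

1. *Every packing of $S(\mathcal K)$ has at most $2e^{P}$ points.*
2. *For every $r>0$, every packing of $W(r)$ has at most $2e^{4r^2}$ points.*
3. *For every $x\in\mathcal K$, $\|S(x)\|\le3\alpha\max\{1,2|x|\}$.*

*Proof.* Fix $x\in\mathcal K$. The *energy* of a run is $e=\sum_{i\in Q}\|x_i\|^2/\sigma_i^2$, where $Q$ is the set of contacted clients. The likelihood ratio of the run under $x$ against $0$ is
$$\Lambda_x=\exp\Big(\sum\nolimits_{i\in Q}\langle x_i,y_i\rangle/\sigma_i^2-e/2\Big).$$
It satisfies $\Lambda_x^2=\exp(e)\Lambda_{2x}$ and $\mathbb E_0\Lambda_{2x}=1$. Suppose a run, possibly halted early, always has energy at most $E$. By Cauchy–Schwarz, every event $G$ determined by that run satisfies
$$\Pr\nolimits_0(G)\ge e^{-E}\Pr\nolimits_x(G)^2. \tag{2}$$

Let $G_x=\{\|\hat S-S(x)\|\le\alpha\}$. The energy is at most $P$, so $\Pr_0(G_x)\ge\frac9{16}e^{-P}$. The events $G_x$ belonging to a packing are disjoint, which proves 1).

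Now let $|x|\le r\le\sqrt k$ and $U=\{i:\omega_i=1\}$. The energy spent inside $U$ is always at most $r^2$. Under $\Pr_0$, the expected energy spent outside $U$ is
$$\sum_{i\notin U}\pi_i\|x_i\|^2/\sigma_i^2\le r^2/L .$$
Halt the run just before a contact that would raise the energy outside $U$ above $r^2$. By Markov's inequality, halting has $\Pr_0$-probability at most $1/L$.

Apply (2), with $E=2r^2$, to the event that the run halts or ends in $G_x$. This event has $\Pr_x$-probability at least $3/4$, so
$$\Pr\nolimits_0(G_x)\ge\tfrac9{16}e^{-2r^2}-1/L\ge\tfrac12e^{-2r^2}.$$
Hence, for $r\le\sqrt k$,
$$\text{every packing of }W(r)\text{ has at most }2e^{2r^2}\text{ points}. \tag{3}$$

For $r>\sqrt k$ and $k\ge P$, part 2) follows from 1). Otherwise $k=d$, and we put $t=r/\sqrt d>1$. By (3), the set $W(r)\subseteq tW(\sqrt d)$ is covered by at most $2e^{2d}$ balls of radius $2t\alpha$. By volume, each ball contains at most $(2t+1)^d\le e^{2td}$ points of a packing. The total is at most $2e^{4r^2}$, proving 2).

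Finally, (3) allows at most three points in a packing of $W(1/2)$. If $|x|\le1/2$, the four points $\pm S(x)$ and $\pm S(x)/3$ lie in $W(1/2)$, so $\|S(x)\|\le3\alpha$. If $|x|>1/2$, apply this to $x/(2|x|)$. ∎

**Remark.** The adaptive server may contact clients that the noise-only run almost never visits. Inequality (2) shows that it must first collect enough energy to justify doing so.

### 3.2. Accuracy Analysis

Let $g$ be a standard Gaussian vector in $(\mathbb R^d)^N$. The next lemma bounds the aggregate of a profile that imitates this noise.

**Lemma 2 (Repeated Quantization).** *Let $\varsigma$ be a random sign and let $J$ take at most $6^k$ values, both jointly distributed with $g$ in any way. Let $X\in\mathcal K$ be a function of $J$ with $DX=\mathbb E[\varsigma g\mid J]$. Then*
$$\mathbb E\|S(X)\|^2\le C\alpha^2\ln(2k). \tag{4}$$

*Proof.* For a unit vector $v$, an event $G$ and $\theta>0$, Jensen's inequality gives
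$$\mathbb E\big[|\langle v,g\rangle|\bigm| G\big]\le\theta^{-1}\ln\big(2e^{\theta^2/2}/\Pr(G)\big).$$
Optimizing $\theta$ yields $\|\mathbb E[\varsigma g\mid G]\|^2\le2\ln(2/\Pr(G))$. Thus, if $J'$ is a function of $J$ and $X'=\mathbb E[X\mid J']$, then $X'\in\mathcal K$ and
$$\mathbb E|X'|^2\le2\ln2+2H(J'), \tag{5}$$
where $H$ is Shannon entropy in nats.

We assign a label to each $x\in\mathcal K$. Let $l=\lfloor|x|^2/25\rfloor+1$, so that $S(x)\in5W(\sqrt l)$. By Lemma 1, this set is covered by a fixed family of at most $2e^{4l}$ balls of radius $10\alpha$. The label consists of $l$ and the first ball containing $S(x)$.

Give each such label the weight $\frac12e^{-5l}$. These weights sum to less than one. By Gibbs' inequality, the label of a random profile $Y$ has entropy at most
$$\ln2+5\,\mathbb El\le\ln2+5+\mathbb E|Y|^2/5 .$$

Start from $J_0=J$ and $X_0=X$. Let $J_{t+1}$ be the label of $X_t$, and let $X_{t+1}=\mathbb E[X_t\mid J_{t+1}]$. Each $J_{t+1}$ is a function of $J_t$, so $X_{t+1}=\mathbb E[X\mid J_{t+1}]$. By (5),
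$$\mathbb E|X_0|^2\le Ck,\qquad \mathbb E|X_{t+1}|^2\le13+\tfrac12\mathbb E|X_t|^2 .$$
For $s=\lceil\log_2(2k)\rceil$ we obtain $\mathbb E|X_s|^2\le C$. Part 3) of Lemma 1 then gives $\mathbb E\|S(X_s)\|^2\le C\alpha^2$.

The label $J_{t+1}$ determines a point within $10\alpha$ of $S(X_t)$. Conditional expectation is an orthogonal projection, so
$$\mathbb E\|S(X_t)\|^2\le\mathbb E\|S(X_{t+1})\|^2+100\alpha^2 .$$
Summing over $t<s$ proves (4). ∎

**Theorem 1 (Fixed Sampling Simulates Adaptive Sampling).** *In model (1), let Assumption 1 hold, and suppose that an adaptive server with $T$ contacts has error $\alpha>0$. Draw*
$$M=\big\lceil16\cdot45^k\,(T+P)\big\rceil$$
*clients independently from the distribution $q_i\propto(1+\rho_i)\pi_i$. There is an aggregation rule such that, for every $x\in\mathcal K$,*
$$\mathbb E\|\hat S-S(x)\|\le C\alpha\sqrt{\ln(2k)} .$$

*Proof.* **Step 1: test directions.** There is a nonempty set $\mathcal U$ of at most $6^k$ unit vectors with
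$$\|s\|\le2\max_{u\in\mathcal U}|\langle u,s\rangle|+4\alpha\qquad\text{for all }s\in S(\mathcal K). \tag{6}$$
If $k=d$, take a $1/2$-net of the unit sphere. Otherwise $k\ge P$. Then take a maximal packing of $S(\mathcal K)$ and normalize its nonzero points, using any unit vector if there are none. Part 1) of Lemma 1 bounds their number by $2e^k\le6^k$.

**Step 2: linear statistics.** For vectors $a_u\in(\mathbb R^d)^N$, $u\in\mathcal U$, define
$$\beta_u=\max_{x\in\mathcal K}|\langle u,S(x)\rangle-\langle a_u,Dx\rangle|,\qquad
\Psi(a)=\mathbb E\max_{u\in\mathcal U}\big[\beta_u+|\langle a_u,g\rangle|\big].$$
Consider all randomized rules that select $J\in\mathcal U$ and a sign $\varsigma$ from $g$. Let $\mathcal M$ be the set of tuples $(b_u,z_u)_{u\in\mathcal U}$ such that, for some rule,
$$b_u=\mathbb E[\varsigma g\,\mathbf 1\{J=u\}],\qquad z_u\in\Pr(J=u)\,\mathcal K .$$
The randomized rules form a weak-* compact convex set, so $\mathcal M$ is compact and convex. Since $\mathcal K$ is symmetric,
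$$\Psi(a)=\max_{\mathcal M}\sum_u\big[\langle u,S(z_u)\rangle+\langle a_u,b_u-Dz_u\rangle\big].$$

The sum is affine in each of its two arguments. By the minimax theorem [15], we may exchange $\inf_a$ with the maximum over the compact set $\mathcal M$. The inner infimum is $-\infty$ unless $Dz_u=b_u$ for all $u$.

In that case, set $X=z_u/\Pr(J=u)$ on the event $J=u$. This $X$ satisfies the hypotheses of Lemma 2, and the sum equals $\mathbb E\langle J,S(X)\rangle\le\mathbb E\|S(X)\|$. We can therefore fix $a$ with
$$\Psi(a)\le C\alpha\sqrt{\ln(2k)} .$$
The definition of $\Psi$ also gives $\|a_u\|\le\sqrt{\pi/2}\,\Psi(a)$ for each $u$.

**Step 3: sampling.** Write $q_i=(1+\rho_i)\pi_i/Z$, where $Z\le T+P$. Let $i_1,\dots,i_M$ be the draws, and put
$$\hat f_u=\frac1M\sum_{t=1}^M\frac{\langle a_{u,i_t},(Dy)_{i_t}\rangle}{q_{i_t}} .$$
Given $y$, its mean is $\langle a_u,Dy\rangle$, because $q_i>0$ whenever $\omega_i>0$. Moreover,
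$$\mathbb E\langle a_{u,i},(Dy)_i\rangle^2\le\omega_i(1+\rho_i)\|a_{u,i}\|^2\le LZq_i\|a_{u,i}\|^2 .$$
Since $M\ge6^kLZ$, it follows that
$$\mathbb E\big(\hat f_u-\langle a_u,Dy\rangle\big)^2\le LZ\|a_u\|^2/M\le6^{-k}\|a_u\|^2 .$$
Summing over $u$ gives
$$\mathbb E\max_u|\hat f_u-\langle a_u,Dy\rangle|\le\max_u\|a_u\|\le2\Psi(a). \tag{7}$$

**Step 4: aggregation.** Let $\hat x$ minimize over $x'\in\mathcal K$ the score
$$\psi(x')=\max_u\big[\beta_u+|\hat f_u-\langle a_u,Dx'\rangle|\big],$$
and output $\hat S=S(\hat x)$.

The vector $D(y-x)$ is centered Gaussian with covariance at most the identity. Adding independent centered noise turns it into a copy of $g$. Jensen's inequality and (7) therefore give $\mathbb E\psi(x)\le3\Psi(a)$.

Finally, $h=(x-\hat x)/2$ lies in $\mathcal K$. For every $u$,
$$|\langle u,S(h)\rangle|\le\beta_u+|\langle a_u,Dh\rangle|\le\tfrac12\big(\psi(x)+\psi(\hat x)\big)\le\psi(x).$$
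By (6), $\|\hat S-S(x)\|\le4\psi(x)+8\alpha$. Taking expectations completes the proof. ∎

**Remark.** Theorem 1 is a lower bound on every adaptive sampling rule in terms of independent sampling with replacement, the sampler used in [1]. The distribution and the aggregator differ from those of [1]. We make no claim that they are efficiently computable.

## 4. WHEN ADAPTIVE CLIENT SAMPLING HELPS

We now show that both factors in Theorem 1 are needed. In this section $\mathcal C=1$, the weights are uniform, and every $\rho_i$ equals $\rho$. There are at least $T$ clients, so $P=T\rho$. In each example, $S(x)$ is a known positive multiple of a simpler target. We measure errors in that target, which leaves ratios unchanged.

### 4.1. An Exponential Saving

**Theorem 2.** *Let $A\ge1$, $T\ge2$ and $\rho>0$, and suppose that $k\ge CA^{15}$. There is a system satisfying Assumption 1, and an $\alpha>0$, such that:*

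1. *a two-stage adaptive server with $T$ contacts has error $\alpha$;*
2. *no fixed server with at most $T\exp(ck/A^{14})$ contacts has error $A\alpha$.*

*Proof.* **Parameters.** Set
$$m=\lceil(120A)^2\rceil,\quad n=\lceil\exp(10^{-6}k/m^7)\rceil,\quad B=\lceil100m^4\ln n\rceil,\quad d_0=100m^2B .$$
If the constant in the hypothesis is large enough, then $n\ge(2400m^4)^2$ and $md_0\le k/6$. In particular, $d_0\le d$. Also $md_0\le T'\rho$, where $T'=\lfloor T/2\rfloor\ge T/3$.

Choose $B$-dimensional subspaces $R_1,\dots,R_n$ of $\mathbb R^{d_0}\subseteq\mathbb R^d$ whose orthogonal projections satisfy
$$\|\Pi_j\Pi_l\|\le1/m\qquad(j\ne l).$$
Independent uniformly random subspaces work with positive probability. Indeed, use $1/4$-nets of size at most $9^B$ in their unit spheres. The spherical tail bound $\Pr(|\langle u,v\rangle|>t)\le2e^{-d_0t^2/2}$ bounds the failure probability by $2n^2\,81^Be^{-d_0/(8m^2)}<1$.

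**The system.** The unknowns are $z_j\in R_j$ with $\sum_j\|z_j\|\le1$. The target is $s=\sum_jz_j$. There are two kinds of clients.

- There are $T'$ *scouts*, each holding $\kappa_1s$, where $T'\rho\kappa_1^2=B$.
- For every $m$-subset $I\subseteq\{1,\dots,n\}$ there are $T'$ *specialists*, each holding $\kappa_2\sum_{j\in I}z_j$, where $T'\rho\kappa_2^2=md_0$.

Since $\kappa_1,\kappa_2\le1$, all updates have norm at most one. The set of profiles is a linear image of a compact symmetric convex set, so Assumption 1 holds. By symmetry, the population average is a positive multiple of $s$.

**The adaptive server.** Contact all scouts and rescale their average to obtain $\bar y=s+\xi/\sqrt B$, with $\xi$ standard Gaussian. Put $t_j=\|\Pi_j\bar y\|^2-1$. Then
$$t_j-\|\Pi_js\|^2=\frac{2\langle\Pi_js,\xi\rangle}{\sqrt B}+\Big(\frac{\|\Pi_j\xi\|^2}{B}-1\Big).$$
By Gaussian and chi-square tail bounds, each of the two terms exceeds $1/(2m^2)$ in absolute value with probability at most $2e^{-B/(32m^4)}\le2n^{-3}$. Also $\|\Pi_js-z_j\|\le1/m$. Hence, with probability at least $7/8$,
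$$\Big|\sqrt{\max\{t_j,0\}}-\|z_j\|\Big|\le2/m\qquad\text{for all }j .$$

Let $I$ index the $m$ largest $t_j$. Some $j\in I$ has $\|z_j\|\le1/m$. On the event above, every $l\notin I$ therefore has $\|z_l\|\le5/m$, and
$$\Big\|\sum_{l\notin I}z_l\Big\|^2\le\sum_{l\notin I}\|z_l\|^2+\frac1m\le\frac6m .$$

Now contact the specialists for $I$. Their rescaled average, projected onto $\mathbb R^{d_0}$, estimates $\sum_{j\in I}z_j$ with mean squared error $1/m$. Output this average. By Markov's inequality and a union bound, with probability at least $3/4$ its distance from $s$ is at most
$$(\sqrt6+\sqrt8)/\sqrt m\le1/(20A)=:\alpha .$$

**Fixed servers.** Suppose that a fixed server has error $1/20$ with $M\le T\sqrt n$ contacts. Choose $j$ uniformly, draw $z_j\sim\mathcal N(0,\Pi_j/(16B))$, and set the other blocks to zero. We have $\|z_j\|\le1$ with probability at least $15/16$. The server therefore succeeds with probability at least $\frac{15}{16}\cdot\frac34>0.7$.

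Reveal $j$ to the server. The scouts together observe $z_j$ with precision (inverse noise variance) at most $B$. Each contacted specialist with $j\in I$ adds precision $md_0/T'$. The contacted set is independent of $j$, so the expected added precision is at most
$$M\cdot\frac mn\cdot\frac{3md_0}{T}=\frac{300m^4BM}{nT}\le\frac B8 .$$
With probability at least $7/8$ it is at most $B$. The posterior of $z_j$ is then Gaussian with covariance $v\Pi_j$, where $v\ge1/(18B)$.

Let $V$ have this posterior law. For any point $b$ and $\gamma=1/20$,
$$\Pr(\|V-b\|\le\gamma)\le\sqrt e\;\mathbb Ee^{-\|V-b\|^2/(2\gamma^2)}\le\sqrt e\,(1+v/\gamma^2)^{-B/2}\le\sqrt{\frac{e}{1+Bv/\gamma^2}}<0.35 .$$
The success probability is thus below $1/8+0.35<0.7$, a contradiction. Since $\sqrt n\ge\exp(ck/A^{14})$, the theorem follows. ∎

**Remark.** The finite budget drives this example. The scouts reveal which subspaces are active, but they lack the budget to reveal the vectors inside them. If they could be queried again with fresh noise, $md_0/B=O(A^6)$ repetitions would give a fixed server error $O(\alpha)$.

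### 4.2. A Saving Proportional to the Signal-to-Noise Ratio

**Theorem 3.** *Let $\rho\ge1$, $T\ge20\rho^5$ and $M\ge1$. In every dimension $d\ge1$ there is a system satisfying Assumption 1, and an $\alpha>0$, such that:*

1. *a two-stage adaptive server with $T$ contacts has error $\alpha$;*
2. *no fixed server with $M$ contacts has error $c\alpha\sqrt{T\rho/M}$.*

*Proof.* **The system.** We use only the first coordinate. Put $m=\lfloor\rho\rfloor$, $B=32M$ and $\sigma^2=1/\rho$. The unknown is a matrix $z\in\mathbb R^{m\times B}$ with $\sum_j\max_b|z_{jb}|\le1$. The target is $\theta=B^{-1}\sum_{j,b}z_{jb}$.

A *pattern* is an $m\times B$ matrix $\Gamma$ with at most $2m$ nonzero entries and row sums at most one. Its entries must be fractions $a/h$ with integers $0\le a\le h$ and $1\le h\le m$. For each pattern, $T$ clients hold $\langle\Gamma,z\rangle\in[-1,1]$. Assumption 1 holds. The family of patterns is invariant under row and column permutations, so the population average is a positive multiple of $\theta$.

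**The adaptive server.** Every contact below uses a fresh client of the stated pattern. Let $G_j^2=B^{-1}\sum_bz_{jb}^2$, so that $\sum_jG_j\le1$.

For each row $j$, make $10m^4$ contacts with clients holding $z_{jb}$, for independent uniform $b$. Let $\hat V_j$ be the average of $y^2-\sigma^2$ over their replies $y$. It is unbiased for $G_j^2$. Its variance is at most $m^{-4}$, because $\mathbb Ey^4\le10$. Put
$$e_j=|\hat V_j-G_j^2|^{1/2},\qquad \hat G_j=1/m+|\hat V_j|^{1/2}.$$
Then $\mathbb Ee_j^2\le m^{-2}$, $\hat G_j\le1/m+G_j+e_j$, and $G_j\le\hat G_j+e_j$. Consequently,
$$\mathbb E\sum_j\hat G_j\le3,\qquad \mathbb E\sum_j\frac{G_j^2}{\hat G_j}\le\mathbb E\sum_j\big(2\hat G_j+2me_j^2\big)\le8 .$$

Set $h_j=\lceil m\hat G_j/\sum_l\hat G_l\rceil$, so that $h_j\le m$ and $\sum_jh_j\le2m$. By Markov's inequality, with probability at least $7/8$,
$$\sum_j\frac{G_j^2}{h_j}\le\frac1m\Big(\sum_j\hat G_j\Big)\Big(\sum_j\frac{G_j^2}{\hat G_j}\Big)\le\frac Cm .$$

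At least $T/2$ contacts remain. For each one, draw $h_j$ independent uniform columns in every row $j$. Contact a client holding the sum of the $m$ resulting row averages. Given the first stage, these replies are independent, with mean $\theta$ and variance at most $\sigma^2+\sum_jG_j^2/h_j$. By Chebyshev's inequality, their average has error $\alpha=C/\sqrt{T\rho}$.

**Fixed servers.** The patterns of $M$ clients involve at most $2mM$ entries. Choose a uniform row, fill it with independent random signs, and set the other rows to zero. With probability at least $7/8$, at most $16M$ entries of this row are involved.

On that event, reveal the row index and all involved entries. Then $B\theta$ is a known number plus a sum of at least $16M$ independent signs. Each value of this sum has probability at most $1/(4\sqrt M)$. An interval of radius $\sqrt M$ contains at most $\sqrt M+1\le2\sqrt M$ possible values. Hence the server comes within $\sqrt M/B=1/(32\sqrt M)$ of $\theta$ with probability at most $1/8+1/2<3/4$. ∎

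### 4.3. The Worst-Case Cost of Fixed Sampling

Let $A_k=C_0\sqrt{\ln(2k)}$, where $C_0\ge1$ is at least four times the constant in Theorem 1. Consider all systems of dimension $d$ that satisfy Assumption 1 and have every $\rho_i=\rho$. Let $M^*$ be the least number of fixed contacts that attains error $A_k\alpha$ in each such system where $T$ adaptive contacts attain error $\alpha$.

**Corollary 1.**

1. *If $\rho\le1$ and $k=\lceil\min\{d,T\rho\}\rceil$ is sufficiently large, then*
$$ck/\ln^7k\le\ln(M^*/T)\le Ck .$$
2. *If $d$ is fixed, $\rho\ge1$ and $T\ge20\rho^5$, then $M^*=\Theta(T\rho)$, with constants depending only on $d$.*

*Proof.* Theorem 1 and Markov's inequality give both upper bounds. For the first lower bound, use Theorem 2 with $A=A_k$. For the second, use Theorem 3 and note that $A_k$ is bounded in terms of $d$. ∎

**Remark.** The two factors of Theorem 1 are shown to be necessary on separate examples. Both examples use very large populations and convex models other than the individual bounds of [1]. We do not know whether the factor $\sqrt{\ln(2k)}$ in the error is necessary. The power of $A$ in Theorem 2 is not optimized.

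## 5. CONCLUSION

We compared adaptive and fixed client sampling for one Gaussian aggregation under personalized lifetime budgets and symmetric convex heterogeneity. Up to a factor $O(\sqrt{\ln2k})$ in the error, $(T+P)e^{O(k)}$ fixed draws always replace $T$ adaptive contacts. The worst-case saving is linear in the signal-to-noise ratio for fixed dimension and large $T$. Under strong privacy it is exponential in $\min\{d,P\}$, up to logarithms in the exponent. Extending the comparison to general losses over many rounds, and to other local randomizers, remains open.

## 6. REFERENCES

[1] Y. Chen, W. Xu, X. Wu, M. Zhang, and B. Luo, "Personalized local differentially private federated learning with adaptive client sampling," in *ICASSP*, 2024.

[2] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," in *INFOCOM*, 2022.

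[3] J. Ma, Y. Zhou, Q. Li, Q. Z. Sheng, L. Cui, and J. Liu, "The power of bias: Optimizing client selection in federated learning with heterogeneous differential privacy," arXiv:2408.08642, 2024.

[4] R. Xu, Y.-J. A. Zhang, and J. Huang, "Tackling privacy heterogeneity in differentially private federated learning," arXiv:2602.22633, 2026.

[5] S. Heinrich, "Randomized complexity of mean computation and the adaption problem," arXiv:2401.14100, 2024.

[6] R. J. Kunsch, E. Novak, and M. Wnuk, "Randomized approximation of summable sequences – adaptive and non-adaptive," arXiv:2308.01705, 2023.

[7] D. Krieg, E. Novak, and M. Ullrich, "On the power of adaption and randomization," arXiv:2406.07108, 2024.

[8] J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?," arXiv:2104.00979, 2021.

[9] A. Maiti, Y. Xu, and K. Jamieson, "On the power of adaptivity for ε-best arm identification in linear bandits," arXiv:2605.15663, 2026.

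[10] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," in *SODA*, 2020.

[11] A. Juditsky and A. Nemirovski, "On polyhedral estimation of signals via indirect observations," *Electronic Journal of Statistics*, vol. 14, 2020.

[12] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, vol. 22, 1994.

[13] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *AISTATS*, 2016.

[14] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

[15] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, 1958.
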